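\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\Exp}{\mathbb{E}}
\newcommand{\tc}{{\breve\tau}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\,\triangleq\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sol}{\mathfrak{S}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\jb}[1]{\langle#1\rangle}

\begin{document}
\title{\Large On the Classification of Solutions to the Average Cost HJB
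for Brownian Motion with Bounded Drift Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the solutions of the average cost HJB for a Brownian motion in
$\RR^{d}$ whose drift is chosen from the unit ball or, more generally, from a
smooth convex body obeying a curvature bound.
The running cost is near-monotone, is bounded or comparable at infinity to a
power of $\abs{x}$, and has a polynomially bounded local Lipschitz constant.
For each constant strictly between the optimal value and the cost at infinity,
the normalized solutions that are bounded below are in one-to-one correspondence
with the probability measures on a sphere.
We determine their growth and identify the control problem that each of them
solves.
For the ball this gives the exact growth threshold for verification of optimality.
\end{abstract}

\section{Introduction}

When the running cost is near-monotone and no blanket stability is assumed, the
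Hamilton--Jacobi--Bellman equation (HJB) of ergodic control has solutions which
are bounded below, which produce stable controls, and which are not optimal.
These solutions obstruct both the verification of optimality and the analysis of
policy iteration \cite{Ara13,ABK}, but they are known mostly through
one-dimensional examples.
In this paper we find all of them, in every dimension, for the model from which the
standard example is drawn.

The controlled process is
\begin{equation}\label{E-sde}
\D X_{t}=U_{t}\,\D t+\sqrt2\,\D W_{t}\,,
\end{equation}
where $W$ is a standard Wiener process in $\RR^{d}$, and $U$ is non-anticipative
with values in a compact convex set $\Act\subset\RR^{d}$ having $0$ as an interior
point.
Given a continuous running cost $c\colon\RR^{d}\times\Act\to\RR_{+}$, let
\begin{equation*}
\varrho^{*}\df\inf_{U}\;\limsup_{t\to\infty}\;\frac1t\int_{0}^{t}
\Exp^{U}\bigl[c(X_{s},U_{s})\bigr]\,\D s\,,\qquad
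M^{*}\df\liminf_{\abs{x}\to\infty}\;\min_{u\in\Act}\;c(x,u)\,.
\end{equation*}
The cost is \emph{near-monotone} if $\varrho^{*}<M^{*}$.
With $L^{u}\df\Delta+u\cdot\nabla$, the HJB reads
\begin{equation}\label{E-HJB}
\min_{u\in\Act}\;\bigl[L^{u}V(x)+c(x,u)\bigr]=\varrho\,,\qquad x\in\RR^{d}\,.
\end{equation}
Our object of study is the set
\begin{equation*}
\Sol\df\bigl\{(V,\varrho)\in\Cc^{2}(\RR^{d})\times(-\infty,M^{*})\;:\;
\eqref{E-HJB}\text{ holds and }\inf V=1\bigr\}\,,
\end{equation*}
with the topology of locally uniform convergence.
No upper bound on the growth of $V$ is imposed.
This set contains the optimal pair $(V^{*},\varrho^{*})$.

Let $\jb{x}\df(1+\abs{x}^{2})^{1/2}$, and
\begin{equation*}
N(p)\df\max_{u\in\Act}\,(-u\cdot p)\,,\qquad n_{0}\df\min_{\abs{\theta}=1}N(\theta)\,.
\end{equation*}
Thus $n_{0}$ is the distance from $0$ to $\partial\Act$.
We use two hypotheses.
\begin{itemize}
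\item[(A1)]
$N$ is smooth away from $0$, and $r_{0}\abs{p}-N(p)$ is convex for some
$r_{0}\in(0,2n_{0})$.
\item[(A2)]
The cost is near-monotone, and for some $m'\ge m\ge0$ and $C_{0}\ge1$ we have
\begin{equation*}
C_{0}^{-1}\jb{x}^{m}-C_{0}\le c(x,u)\le C_{0}\jb{x}^{m}\,,\qquad
\abs{c(x,u)-c(y,u)}\le C_{0}\jb{x}^{m'}\abs{x-y}
\end{equation*}
whenever $u\in\Act$ and $\abs{x-y}\le1$.
\end{itemize}
For $d\ge2$ the convexity in (A1) means that the principal radii of curvature of
$\partial\Act$ are less than $2n_{0}$.
Hypothesis (A1) holds for centered ellipsoids whose axis ratios are less than
$\sqrt2$, and for unit balls whose center has norm less than $\frac12$.
If $m=0$ the cost is bounded.
If $m>0$ then $M^{*}=\infty$, and $\Sol$ comprises, up to additive constants,
all solutions that are bounded below.

\subsection{Non-uniqueness for a ball of controls}

Non-uniqueness for $d=1$ goes back to \cite{BenBor}.
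For $\Act=[-1,1]$ and a particular bounded cost, \cite[Section~3.8.1]{book}
exhibits one solution for each $\varrho\in[\varrho^{*},M^{*})$.
Arapostathis \cite{Ara13} takes this example as a starting point and asks how the
optimal pair can be recognized.
The usual answer is a growth restriction, such as $V=O(V^{*})$ \cite{ABK}, or
polynomial growth under a stabilizing drift \cite{BarCes}.
Unbounded controls behave differently.
For superlinear Hamiltonians with suitable coercive costs only one solution is
bounded below \cite{BarMei,ABC}, although the constants for which there is some
solution fill a half-line \cite{KaiShe,Ichihara}.

Descriptions of \emph{all} solutions are classical for linear equations
\cite{CafLit,Pinsky}.
They are also available for first order equations \cite{IshMit,AGW}, and for
equations which the Cole--Hopf transformation linearizes \cite{GalSch}.
We know of no such description for \eqref{E-HJB} when $d\ge2$.

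To see what to expect, let $\Act$ be the unit ball, let $\nu$ be a finite measure
on the unit sphere $S^{d-1}$, and put
\begin{equation*}
w_{\nu}(x)\df\int_{S^{d-1}}\E^{\theta\cdot x/2}\,\nu(\D\theta)\,.
\end{equation*}
Since $\Delta w_{\nu}=\frac14w_{\nu}$, we have
\begin{equation}\label{E-square}
L^{u}w_{\nu}^{2}=\tfrac12\abs{2\nabla w_{\nu}+w_{\nu}u}^{2}
+\tfrac12w_{\nu}^{2}\bigl(1-\abs{u}^{2}\bigr)\ge0\,.
\end{equation}
The minimum over $u$ is $\frac12(w_{\nu}-2\abs{\nabla w_{\nu}})^{2}$.
It is not zero in general, but it is small relative to $w_{\nu}^{2}$ where
$w_{\nu}$ grows at nearly its maximal rate.
These approximate solutions account for all the non-uniqueness.

\begin{thm}\label{T-ball}
Let $\Act$ be the closed unit ball and assume (A2).
For each $(V,\varrho)\in\Sol$ the measures
\begin{equation}\label{E-nu}
\Bigl(\frac{R}{4\pi}\Bigr)^{\frac{d-1}{2}}\E^{-R/2}\sqrt{V(R\theta)}\;\D\theta
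\end{equation}
converge weakly on $S^{d-1}$, as $R\to\infty$, to a finite measure $\nu$.
Moreover:
\begin{itemize}
\item[(a)] $\nu=0$ if and only if $(V,\varrho)=(V^{*},\varrho^{*})$.
\item[(b)] The map $(V,\varrho)\mapsto\bigl(\varrho,\nu/\nu(S^{d-1})\bigr)$ is a
homeomorphism from $\Sol\setminus\{(V^{*},\varrho^{*})\}$ onto
$(\varrho^{*},M^{*})\times\cP(S^{d-1})$.
\item[(c)] Up to an additive constant, $(V-w_{\nu}^{2},\varrho)$ is the optimal
pair for the near-monotone running cost $c+L^{u}w_{\nu}^{2}$.
\end{itemize}
\end{thm}

Here $\D\theta$ is surface measure, and $\cP(\cdot)$ is the space of probability
measures with the weak topology.
After a change of scale, the non-optimal solutions in \cite[Section~3.8.1]{book}
are those for which $\nu$ is concentrated at $+1$.
For $d\ge2$ there is an infinite dimensional family at each level
$\varrho\in(\varrho^{*},M^{*})$.

\subsection{A classification theorem}

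For other control sets we have no identity like \eqref{E-square}, but the
conclusion persists.
Define
\begin{equation*}
G(p)\df\abs{p}^{2}-N(p)\,,\quad F\df\{G\le0\}\,,\quad\Sigma\df\partial F\,,\quad
\ell(x)\df\max_{p\in F}\;p\cdot x\,.
\end{equation*}
Then $\Sigma=\{N(\theta)\theta:\abs{\theta}=1\}$ is homeomorphic to $S^{d-1}$, and it
consists of the $q\ne0$ for which $\min_{u}L^{u}\E^{q\cdot x}=0$.

\begin{defn}\label{D-order}
For nonnegative functions on $\RR^{d}$ we write $h_{1}\preceq h_{2}$ if for each
$\varepsilon>0$ there are $\delta>0$ and $C<\infty$ such that
\begin{equation*}
h_{1}\le(1+\varepsilon)h_{2}+C\E^{(1-\delta)\ell}\qquad\text{on }\RR^{d}\,.
\end{equation*}
We write $h_{1}\simeq h_{2}$ if $h_{1}\preceq h_{2}$ and $h_{2}\preceq h_{1}$.
\end{defn}

We can now state our main theorem.

\begin{thm}\label{T-main}
Assume (A1) and (A2).
There are smooth convex functions $\varphi_{\mu}$, $\mu\in\cP(\Sigma)$, which do
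not depend on $c$, and satisfy $\varphi_{\mu}(0)=0$,
$\varphi_{\delta_{q}}(x)=q\cdot x$, and $L^{u}\E^{\varphi_{\mu}}\ge0$ for $u\in\Act$,
such that the following hold.
\begin{itemize}
\item[(a)] If $(V,\varrho)\in\Sol\setminus\{(V^{*},\varrho^{*})\}$, then
$\varrho>\varrho^{*}$, and $V\simeq a\,\E^{\varphi_{\mu}}$ for exactly one pair
$(a,\mu)\in(0,\infty)\times\cP(\Sigma)$.
\item[(b)] The map $(V,\varrho)\mapsto(\varrho,\mu)$ is a homeomorphism from
$\Sol\setminus\{(V^{*},\varrho^{*})\}$ onto $(\varrho^{*},M^{*})\times\cP(\Sigma)$.
\item[(c)] Up to an additive constant, $(V-a\,\E^{\varphi_{\mu}},\varrho)$ is the
optimal pair for the near-monotone running cost $c+a\,L^{u}\E^{\varphi_{\mu}}$.
\end{itemize}
\end{thm}

Thus $\Sigma$ plays the role of a Martin boundary for \eqref{E-HJB}.
Verification criteria can be read off the classification.
Following \cite{Ara13}, call $(V,\varrho)\in\Sol$ \emph{compatible} if $\varrho$
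is the stationary average cost of some measurable selector from the minimizer
in \eqref{E-HJB}.

\begin{cor}\label{C-ver}
Assume (A1) and (A2), and let $(V,\varrho)\in\Sol$.
The following are equivalent:
(i) $\varrho=\varrho^{*}$;
(ii) $\limsup_{\abs{x}\to\infty}\log V(x)/\ell(x)<1$;
(iii) $(V,\varrho)$ is compatible.
If $\Act$ is the unit ball, they are also equivalent to
\begin{equation}\label{E-threshold}
\liminf_{R\to\infty}\;R^{d-1}\E^{-R}\max_{\abs{x}=R}V(x)=0\,.
\end{equation}
This threshold is exact: for each $\varrho\in(\varrho^{*},M^{*})$ there is a
solution for which $\abs{x}^{d-1}\E^{-\abs{x}}V(x)$ has a finite positive limit.
\end{cor}

\begin{rem}
The equivalence of (i) and (iii) is stated in \cite{Ara13} for general diffusions
with bounded costs.
The argument given there applies Dini's theorem to a monotone limit whose
continuity has not been established, and we do not rely on it.
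\end{rem}

The function $\log V$ solves a perturbation of $\Delta f+G(\nabla f)=0$, and there
are two main difficulties.
The first is that $G$ is not convex, and vanishes at $0$ as well as on $\Sigma$.
We show that, where $V$ has nearly maximal growth, $\log V$ is nevertheless close
to an entire solution of a convex equation, which we call its trace.
The second is that the relation $\simeq$ ignores the region where $V$ grows more
slowly, which can be most of $\RR^{d}$.
We show that the trace still determines $V$ and $\varrho$.

Section~\ref{S-not} collects notation and preliminary results, and
Section~\ref{S-main} contains the proofs.
In Section~\ref{S-shape} we show that a restriction on the shape of $\Act$ is
needed for the picture obtained here.
Section~\ref{S-concl} has some final comments.

\section{Notation and some preliminary results}\label{S-not}

Hypotheses (A1) and (A2) are in force in this section and the next.
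We write $B_{R}(x)$ for an open ball, $B_{R}=B_{R}(0)$, and $s^{+}=\max\{s,0\}$.
The letter $C$ denotes a positive constant which may change from line to line.
For a measurable $v\colon\RR^{d}\to\Act$ we put $L^{v}=\Delta+v(x)\cdot\nabla$ and
$c_{v}(x)=c(x,v(x))$, and $\Exp_{x}^{v}$ is the expectation for \eqref{E-sde} with
$U_{t}=v(X_{t})$ and $X_{0}=x$.
A \emph{selector for $V$} is such a $v$ which attains the minimum in \eqref{E-HJB}.

For the Laplacian with a bounded measurable drift we freely use interior estimates,
Harnack's inequality with a bounded right hand side, and the weak and strong
maximum principles in $W^{2,d}_{\mathrm{loc}}$ \cite{GT}.
All our diffusions have bounded drifts.
Hence Dynkin's formula holds at bounded stopping times for functions which,
together with their gradient and Laplacian, grow at most exponentially.

\subsection{Basic estimates}

We quote the following from \cite{book}; see also \cite[Theorem~3.1]{ABK}.

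\begin{thm}\label{T-known}
Suppose that $c\ge0$ is continuous, near-monotone, and locally Lipschitz in $x$
uniformly in $u$.
Then \eqref{E-HJB} with $\varrho=\varrho^{*}$ has exactly one solution
$V^{*}\in\Cc^{2}(\RR^{d})$ with $\min V^{*}=1$, and its selectors are optimal.
If $\tc_{R}$ is the hitting time of $\overline{B}_{R}$, then for $\abs{x}>R$
\begin{equation*}
V^{*}(x)=\inf_{v}\;\Exp_{x}^{v}\biggl[\int_{0}^{\tc_{R}}
\bigl(c_{v}(X_{t})-\varrho^{*}\bigr)\,\D t+V^{*}(X_{\tc_{R}})\biggr]\,,
\end{equation*}
where $v$ ranges over the controls under which $X$ is positive recurrent.
\end{thm}

The control $v(x)=-n_{0}x/\abs{x}$ satisfies
$L^{v}\abs{x}^{m+1}\le-\frac{n_{0}}{2}\abs{x}^{m}$ for large $\abs{x}$.
Therefore
\begin{equation}\label{E-poly}
V^{*}(x)\le C\jb{x}^{m+1}\,.
\end{equation}

Fix $\bar\varrho\in[0,M^{*})$ and let
$\Sol_{\bar\varrho}\df\{(V,\varrho)\in\Sol:\varrho\le\bar\varrho\}$.
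By (A2) there are $R_{0},\varepsilon_{0}>0$ such that
$c(x,u)-\bar\varrho\ge\varepsilon_{0}\jb{x}^{m}$ for $\abs{x}\ge R_{0}$.
We write $\tc=\tc_{R_{0}}$.

\begin{lem}\label{L-basic}
Uniformly over $\Sol_{\bar\varrho}$ we have $\varrho\ge0$, $V(0)\le C$ and
$\abs{\nabla V}\le CV$.
The set $\Sol_{\bar\varrho}$ is compact.
If $v$ is a selector for $V$, then
\begin{equation}\label{E-Dynkin}
\Exp_{x}^{v}\bigl[V(X_{t\wedge\tc})\bigr]
+\varepsilon_{0}\Exp_{x}^{v}\int_{0}^{t\wedge\tc}\jb{X_{s}}^{m}\,\D s\le V(x)\,,
\end{equation}
and $\abs{L^{v}\partial_{i}V}\le C_{0}\jb{x}^{m'}$ a.e.
\end{lem}

\begin{IEEEproof}
Localization and Fatou's lemma give \eqref{E-Dynkin}.
So $\Exp_{x}^{v}[\tc]<\infty$ and $V$ attains its minimum in $\overline{B}_{R_{0}}$.
Evaluating \eqref{E-HJB} there gives $\varrho\ge0$.
The mean exit time from $B_{1}(x)$ is bounded below, so \eqref{E-Dynkin} also gives
$V\ge C^{-1}\jb{x}^{m}$.
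Thus $\abs{L^{v}V}\le CV$, and Harnack's inequality and the interior estimates
yield the asserted bounds and the compactness.

By \eqref{E-HJB}, $\Delta V$ is locally Lipschitz, so
$V\in W^{3,s}_{\mathrm{loc}}$ for all $s<\infty$.
The function $y\mapsto\Delta V(y)+v(x)\cdot\nabla V(y)+c(y,v(x))$ is minimal at
$y=x$.
If $\Delta V$ is differentiable at $x$, the gradient at $x$ of the sum of the first
two terms is therefore bounded by the Lipschitz constant of the third.
\end{IEEEproof}

With $f=\log V$ and $q=\nabla f$, equation \eqref{E-HJB} and the minimizing
property of $v$ give
\begin{equation}\label{E-log}
\Delta f+G(q)=\frac{\varrho-c_{v}}{V}-\bigl(N(q)+v\cdot q\bigr)\,,\qquad
0\le N(q)+v\cdot q\le\frac{C_{0}\jb{x}^{m}}{V}\,.
\end{equation}

\subsection{Convex minorants}

\begin{defn}
A \emph{minorant} is a function $\Gamma\in\Cc^{\infty}(\RR^{d})$ such that, for
some $\kappa\in(0,1]$,
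\begin{equation*}
4\kappa I\le D^{2}\Gamma\le CI\,,\qquad\{\Gamma\le0\}=F\,,\qquad
0\le G-\Gamma\le C\,\Gamma^{2}\,.
\end{equation*}
It is \emph{exact} if $\Gamma=G$ outside $(1-2\delta_{0})F$ for some
$\delta_{0}\in(0,\frac12)$.
\end{defn}

For the unit ball, $\Gamma(p)=\frac12(\abs{p}^{2}-1)$ is a minorant, since then
$G-\Gamma=\frac12(\abs{p}-1)^{2}$.

\begin{lem}\label{L-minorant}
There exists an exact minorant.
\end{lem}

\begin{IEEEproof}
Choose $r\in(r_{0},2n_{0})$ and $\frac r2<r_{1}<r_{2}<n_{0}$.
By (A1) there is $k\in\RR^{d}$ such that the convex function
$M(p)=r\abs{p}-N(p)-k\cdot p$ is at least $(r-r_{0})\abs{p}$.
Let $\vartheta$ be smooth, even and convex on $\RR$, constant near $0$, with
$\vartheta''\le1/r_{1}$ and $\vartheta(s)=s$ for $s\ge r_{2}$.
Set
\begin{equation*}
\Gamma(p)=\abs{p}^{2}-r\vartheta(\abs{p})+k\cdot p
+\eta\,\vartheta\bigl(M(p)/\eta\bigr)\,.
\end{equation*}
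This function is smooth, and its Hessian is bounded and at least $(2-r/r_{1})I$.
Also
\begin{equation*}
G-\Gamma=r\bigl[\vartheta(\abs{p})-\abs{p}\bigr]
-\bigl[\eta\,\vartheta(M/\eta)-M\bigr]\,.
\end{equation*}
The first bracket is nonnegative and is positive at $0$.
The second lies in $[0,\eta\vartheta(0)]$ and vanishes when $M\ge\eta r_{2}$.
For small $\eta>0$, then, $G-\Gamma$ is nonnegative and supported in
$\overline{B}_{r_{2}}\subset B_{n_{0}}\subset F$.
Hence $\{\Gamma\le0\}=F$.
By strict convexity $\Gamma<0$ on $\overline{B}_{r_{2}}$, so
$G-\Gamma\le C\Gamma^{2}$.
\end{IEEEproof}

It follows that $F$ is convex with a smooth, positively curved boundary, and that
$\ell$ is smooth away from $0$.
Fix a minorant $\Gamma$, not necessarily exact.
Then $\Gamma(0)<0$, and each $q\in\Sigma$ is the unique maximizer of
$p\mapsto p\cdot\nabla\Gamma(q)$ over $F$.
Define
\begin{align*}
\cB(p,q)&\df\Gamma(p)-\Gamma(q)-\nabla\Gamma(q)\cdot(p-q)\;\ge\;2\kappa\abs{p-q}^{2}\,,\\
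\cR(u,p)&\df\abs{p}^{2}+u\cdot p-\Gamma(p)=(G-\Gamma)(p)+\bigl(N(p)+u\cdot p\bigr)\,.
\end{align*}
For $u\in\Act$ the function $\cR(u,\cdot)$ is nonnegative with bounded Hessian, and
it dominates $G-\Gamma$, which is positive at $0$.
Therefore
\begin{equation}\label{E-R}
\abs{u+2p-\nabla\Gamma(p)}^{2}=\abs{\nabla_{p}\cR(u,p)}^{2}\le C\,\cR(u,p)\,,\qquad
\cR(u,p)+\abs{p}^{2}\ge C^{-1}\,.
\end{equation}

Let $\cA f\df\Delta f+\Gamma(\nabla f)$.
By linearization, $\cA$ obeys the comparison principle on balls.
Constants are supersolutions of $\cA f=0$, and affine functions with gradient in
$\Sigma$ are solutions.
The Dirichlet problem on a ball with $\Cc^{2,\alpha}$ data is therefore solvable,
because an equation of this form with quadratic growth in the gradient has a
solution between any ordered pair of sub- and supersolutions \cite{AmaCra}.
Put
\begin{equation*}
f_{1}\oplus f_{2}\df\kappa^{-1}\log\bigl(\E^{\kappa f_{1}}+\E^{\kappa f_{2}}\bigr)\,,
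\end{equation*}
and note that $\E^{f_{1}\oplus f_{2}}\le(1+\varepsilon)\E^{f_{1}}+C_{\varepsilon}\E^{f_{2}}$.
If $f=f_{1}\oplus f_{2}$ and $\lambda_{i}=\E^{\kappa(f_{i}-f)}$, then
$\nabla f=\sum\lambda_{i}\nabla f_{i}$ and
$\Delta f=\sum\lambda_{i}\bigl(\Delta f_{i}+\kappa\abs{\nabla f_{i}-\nabla f}^{2}\bigr)$.
The lower bound on $\cB$ then gives
\begin{equation}\label{E-sum}
\cA(f_{1}\oplus f_{2})\le\lambda_{1}\,\cA f_{1}+\lambda_{2}\,\cA f_{2}\,.
\end{equation}

Finally, let $\cE\df\{\varphi\in\Cc^{2}(\RR^{d}):\cA\varphi=0\}$ and
$\overline\cE\df\cE\cup\{-\infty\}$, with $\E^{-\infty}=0$.
For $\varphi\in\cE$,
\begin{equation}\label{E-sub}
L^{u}\E^{\varphi}=\cR(u,\nabla\varphi)\,\E^{\varphi}\ge0\,.
\end{equation}

\section{Proof of the main results}\label{S-main}

\subsection{The convex equation}

We first describe $\cE$.
For quadratic $\Gamma$ this reduces, by the Cole--Hopf transformation, to the
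representation of the positive solutions of $\Delta w=w$ in \cite{CafLit}.
We need it as a tool for general $\Gamma$, and we include a proof.

For $\varphi\in\cE$ let $\cL_{\varphi}\df\Delta+\nabla\Gamma(\nabla\varphi)\cdot\nabla$.
Let $\QQ^{\varphi}_{x}$ be the law of the diffusion $Y$ with this generator started
at $x$, and put $p_{t}=\nabla\varphi(Y_{t})$.

\begin{lem}\label{L-convex}
If $\cA\varphi=0$ in $B_{1}(x)$, then $\abs{\nabla\varphi(x)}\le C$.
Every $\varphi\in\cE$ is convex.
Under $\QQ_{x}^{\varphi}$, $p_{t}$ is a bounded martingale with a limit
$p_{\infty}\in\Sigma$, and, uniformly in $\varphi$,
\begin{equation}\label{E-rate}
\Exp\abs{p_{t}-p_{\infty}}^{2}\le C/t\,,\qquad
\Exp\abs{Y_{t}-x-t\nabla\Gamma(p_{\infty})}^{2}\le Ct\,.
\end{equation}
Moreover, almost surely,
\begin{equation}\label{E-top}
Y_{t}/t\to\nabla\Gamma(p_{\infty})\,,\qquad
\varphi(Y_{t})/t\to\ell\bigl(\nabla\Gamma(p_{\infty})\bigr)>0\,.
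\end{equation}
\end{lem}

\begin{IEEEproof}
Solutions are smooth and $\cL_{\varphi}\partial_{i}\varphi=0$.
We use Bernstein's method.
The function $z=\abs{\nabla\varphi}^{2}$ satisfies
$\cL_{\varphi}z=2\abs{D^{2}\varphi}^{2}\ge\frac2d\Gamma(\nabla\varphi)^{2}\ge C^{-1}z^{2}-C$.
Let $\zeta(y)=\frac14-\abs{y-x}^{2}$.
At a maximum of $S=\zeta^{2}z$ over $B_{1/2}(x)$ we obtain
$S^{2}\le C(1+S^{3/2})$, which is the gradient bound.
Consequently the derivatives of $\varphi\in\cE$ of each positive order are uniformly
bounded.

For a unit vector $e$, the bounded function $w=-\partial_{ee}\varphi$ satisfies
$\cL_{\varphi}w\ge4\kappa w^{2}$.
Evaluating this at a maximum of $w-\varepsilon\jb{x}$ and letting
$\varepsilon\downarrow0$ shows that $w\le0$.
So $\varphi$ is convex, and $g\df-\Gamma(\nabla\varphi)=\Delta\varphi\ge0$.

Next, $\cL_{\varphi}g\le-4\kappa\abs{D^{2}\varphi}^{2}\le-\frac{4\kappa}{d}g^{2}$,
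and Jensen's inequality gives $\Exp g(Y_{t})\le d/(4\kappa t)$.
Thus $p_{\infty}\in\Sigma$, and by the martingale property
$\Exp\cB(p_{\infty},p_{t})=\Exp g(Y_{t})$.
This is the first bound in \eqref{E-rate}, and the second follows by integrating
the drift.
Finally, $\cL_{\varphi}\varphi(Y_{t})\to p_{\infty}\cdot\nabla\Gamma(p_{\infty})
=\ell(\nabla\Gamma(p_{\infty}))$, so \eqref{E-top} follows from the law of large
numbers for martingales.
\end{IEEEproof}

For $\varphi,\varphi'\in\cE$ we have the identity
\begin{equation}\label{E-diff}
\cL_{\varphi}(\varphi'-\varphi)=-\cB(\nabla\varphi',\nabla\varphi)\,.
\end{equation}

\begin{lem}\label{L-order}
If $\varphi,\varphi'\in\overline\cE$ and $\E^{\varphi}\preceq\E^{\varphi'}$, then
$\varphi\le\varphi'$.
\end{lem}

\begin{IEEEproof}
Assume $\varphi\in\cE$.
By \eqref{E-top}, $\E^{(1-\delta)\ell-\varphi}(Y_{t})\to0$ a.s.\ under
$\QQ^{\varphi}_{x}$ for each $\delta>0$.
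Hence $\varphi'\in\cE$ and $\liminf_{t}(\varphi'-\varphi)(Y_{t})\ge0$.
By \eqref{E-diff}, $\E^{\kappa(\varphi'-\varphi)}(Y_{t})$ is a supermartingale, and
Fatou's lemma gives $\varphi'(x)\ge\varphi(x)$.
\end{IEEEproof}

Call $\omega_{\alpha}(x)=\max_{i}(q_{i}\cdot x+\alpha_{i})$, with distinct
$q_{1},\dots,q_{n}\in\Sigma$ and $\alpha\in\RR^{n}$, a \emph{polyhedral function}.

\begin{lem}\label{L-Herglotz}
The map which sends $\varphi$ to the law of $p_{\infty}$ under $\QQ_{0}^{\varphi}$ is
a homeomorphism from $\{\varphi\in\cE:\varphi(0)=0\}$ onto $\cP(\Sigma)$.
Denote its inverse by $\mu\mapsto\varphi_{\mu}$.
If $\mu$ has finite support, then $\E^{\varphi_{\mu}}\simeq\E^{\omega}$ for some
polyhedral $\omega$.
Conversely, each polyhedral $\omega$ satisfies $\E^{\omega}\simeq\E^{\varphi}$ for
some $\varphi\in\cE$.
\end{lem}

\begin{IEEEproof}
The domain is compact, and the law of $p_{t}$ depends continuously on $\varphi$.
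By \eqref{E-rate} the map is continuous.
Also by \eqref{E-rate}, if $Y\sim\QQ_{0}^{\varphi}$ and $Y'\sim\QQ_{0}^{\varphi'}$ are
coupled so that $p_{\infty}=p'_{\infty}$, then
\begin{equation}\label{E-couple}
\sup_{t}\;\Exp\bigl[\abs{p'_{t}-p_{t}}\,\abs{Y'_{t}-Y_{t}}\bigr]<\infty\,.
\end{equation}

\emph{Step 1: a shift-invariant event $A$ is $\QQ_{0}^{\varphi}$-a.s.\ determined by
$p_{\infty}$.}
The function $h(x)=\QQ_{x}^{\varphi}(A)$ is $\cL_{\varphi}$-harmonic and
$h(Y_{t})\to\Ind_{A}$.
Harnack's inequality for $h$ and $1-h$ gives $h(Y_{t}+z)\to\Ind_{A}$ for each fixed $z$.
Let $\varphi_{z}=\varphi(\cdot+z)\in\cE$.
The event $\{h(Y_{t}+z)\to1\}$ has probability $h(x)$ under $\QQ_{x}^{\varphi}$ and
$h(x+z)$ under $\QQ_{x}^{\varphi_{z}}$.
By Girsanov's theorem and \eqref{E-diff}, the relative entropy of the first law
with respect to the second is at most
\begin{align*}
C\Exp\int_{0}^{\infty}\cB(\nabla\varphi_{z},\nabla\varphi)(Y_{t})\,\D t
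&=C\lim_{t\to\infty}\bigl[(\varphi_{z}-\varphi)(x)-\Exp(\varphi_{z}-\varphi)(Y_{t})\bigr]\\
&\le C\bigl(\nabla\varphi(x+z)-\nabla\varphi(x)\bigr)\cdot z\,.
\end{align*}
The inequality uses convexity and $\Exp p_{t}=\nabla\varphi(x)$.
Writing $\mathrm{kl}$ for the relative entropy of two Bernoulli laws, we obtain
\begin{equation*}
\mathrm{kl}\bigl(h(x),h(x')\bigr)\le
C\bigl(\nabla\varphi(x')-\nabla\varphi(x)\bigr)\cdot(x'-x)\qquad\forall x,x'\in\RR^{d}\,.
\end{equation*}
Evaluate this along two copies $Y,Y'$ that are conditionally independent given
a common $p_{\infty}$.
The left side tends to infinity when $\Ind_{A}(Y)\ne\Ind_{A}(Y')$.
By \eqref{E-couple} and Fatou's lemma this has probability $0$.
So $\QQ_{0}^{\varphi}(A\mid p_{\infty})\in\{0,1\}$.

\emph{Step 2: injectivity.}
We adapt the monotonicity argument of Lasry and Lions \cite{LasLio}.
Let $\varphi$ and $\varphi'$ have the same image, couple $Y$ and $Y'$ as in
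\eqref{E-couple}, and put $\psi=\varphi'-\varphi$.
By \eqref{E-diff} and convexity,
\begin{multline}\label{E-mono}
\Exp\int_{0}^{t}\bigl[\cB(\nabla\varphi',\nabla\varphi)(Y_{s})
+\cB(\nabla\varphi,\nabla\varphi')(Y'_{s})\bigr]\,\D s\\
=\Exp\bigl[\psi(Y'_{t})-\psi(Y_{t})\bigr]
\le\Exp\bigl[(p'_{t}-p_{t})\cdot(Y'_{t}-Y_{t})\bigr]\le C\,.
\end{multline}
So $\int_{0}^{\infty}\abs{\nabla\psi}^{2}\,\D s$ has finite mean along both
processes.
It follows that $\psi(Y_{t})$ and $\psi(Y'_{t})$ converge a.s.\ and in $L^{1}$, and
that $\QQ_{0}^{\varphi'}\ll\QQ_{0}^{\varphi}$.
By \eqref{E-top}, $p_{\infty}$ is the same functional of the path under both laws.
By Step~1, $\lim\psi(Y_{t})=\Psi(p_{\infty})$ for a Borel function $\Psi$, and by
absolute continuity $\lim\psi(Y'_{t})=\Psi(p'_{\infty})$.
Hence the left side of \eqref{E-mono} tends to $0$, and $\nabla\psi\equiv0$.

\emph{Step 3: surjectivity.}
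Fix $q_{1},\dots,q_{n}$.
By \eqref{E-sum}, $s_{\alpha}=\bigoplus_{i}(q_{i}\cdot x+\alpha_{i})$ is a
supersolution.
The solutions in $B_{R}$ with boundary values $s_{\alpha}$ decrease, as $R\to\infty$,
to some $\varphi^{\alpha}\in\cE$.
By comparison, $\omega_{\alpha}\le\varphi^{\alpha}\le s_{\alpha}$ and
$\abs{\varphi^{\alpha}-\varphi^{\alpha'}}\le\max_{i}\abs{\alpha_{i}-\alpha'_{i}}$.
Since $F$ is strictly convex, there is $\delta>0$ with
$\min\{q_{i}\cdot x,q_{j}\cdot x\}\le(1-\delta)\ell(x)$ for $i\ne j$.
Thus $\E^{\varphi^{\alpha}}\simeq\E^{\omega_{\alpha}}$.

Under $\QQ_{0}^{\varphi^{\alpha}}$, \eqref{E-top} gives
$\max_{i}q_{i}\cdot\nabla\Gamma(p_{\infty})=\ell(\nabla\Gamma(p_{\infty}))$, so
$p_{\infty}$ is one of the $q_{i}$.
Let $\mu_{i}(\alpha)$ be the probability that $p_{\infty}=q_{i}$.
On that event
$(\varphi^{\alpha'}-\varphi^{\alpha})(Y_{t})\to\alpha'_{i}-\alpha_{i}$.
This process is a bounded supermartingale by \eqref{E-diff}, so
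$\Lambda(\alpha)\df\varphi^{\alpha}(0)$ satisfies
$\Lambda(\alpha')-\Lambda(\alpha)\ge\mu(\alpha)\cdot(\alpha'-\alpha)$.
As $\mu(\cdot)$ is continuous, $\Lambda$ is differentiable with
$\nabla\Lambda=\mu$.
If $\lambda$ is a probability vector with positive entries, then
$\Lambda(\alpha)-\lambda\cdot\alpha$ is unchanged when a constant is added to all
$\alpha_{i}$, and it is at least $\max_{i}\alpha_{i}-\lambda\cdot\alpha$.
It therefore attains a minimum, at which $\mu(\alpha)=\lambda$.
So the image contains all finitely supported measures, and it is closed.
\end{IEEEproof}

\subsection{The trace of a solution}

The next lemma overcomes the lack of convexity of $G$.
Its first step is a gradient estimate in the spirit of Li and Yau \cite{LiYau}.
The slack in that estimate then serves as a barrier, which absorbs the error
made in replacing $G$ by $\Gamma$.

\begin{lem}\label{L-trace}
For each $(V,\varrho)\in\Sol_{\bar\varrho}$ there is a unique
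$\varphi\in\overline\cE$, the \emph{trace} of $V$, with $V\simeq\E^{\varphi}$.
Moreover, for each $\varepsilon>0$,
\begin{equation}\label{E-trace}
\varphi\le(\log V)\oplus K\,,\qquad
\log V\le\max\bigl\{\varphi+\varepsilon,\;(1-\delta)\ell+C_{\varepsilon}\bigr\}\,,
\end{equation}
where $K$, $\delta=\delta(\varepsilon)>0$ and $C_{\varepsilon}$ are uniform over
$\Sol_{\bar\varrho}$.
\end{lem}

\begin{IEEEproof}
Uniqueness follows from Lemma~\ref{L-order}, and \eqref{E-trace} implies
$V\simeq\E^{\varphi}$.
Let $v$ be a selector for $V$, and put
\begin{equation*}
f=\log V\,,\quad q=\nabla f\,,\quad g=-\Gamma(q)\,,\quad
Z=\E^{\gamma\jb{x}}V^{-1/2}\,,\quad\widehat L=\Delta+(v+2q)\cdot\nabla\,.
\end{equation*}
Here $\gamma\in(0,n_{0}/4]$ is chosen below.
By Lemma~\ref{L-basic}, $q$ is bounded.
Note that $\jb{x}^{m'}/V\le C_{\gamma}Z^{2}$.

\emph{Step 1.}
Since $V\widehat Lq_{i}=L^{v}\partial_{i}V-q_{i}L^{v}V$, we have
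$\abs{\widehat Lq}\le C_{\gamma}Z^{2}$ a.e.
Also $\widehat Lf=\abs{q}^{2}+(\varrho-c_{v})/V$.
Therefore
\begin{equation*}
\widehat Lg\le-\tfrac{4\kappa}{d}(\Delta f)^{2}+C_{\gamma}Z^{2}\,,\qquad
\widehat LZ\le Z\bigl(-\tfrac14\abs{q}^{2}+C\gamma+C_{\gamma}Z^{2}\bigr)\,.
\end{equation*}
Choose $\gamma$, and then $z_{0}\in(0,1)$, so that $\widehat LZ\le-C^{-1}Z$ on
\begin{equation*}
\Omega\df\{\abs{q}>n_{0}/2,\;Z<z_{0}\}\,.
\end{equation*}
By \eqref{E-log}, $\abs{\Delta f+G(q)}\le CZ^{2}$.
With $\theta=q/\abs{q}$ we have $G(q)=\abs{q}(\abs{q}-N(\theta))$ and
$\Gamma(N(\theta)\theta)=0$, so $\abs{g}\le C\abs{G(q)}$ on $\Omega$.
Hence $\widehat Lg\le-C^{-1}g^{2}+CZ^{2}$ on $\Omega$.
Also $g\ge C^{-1}$ where $\abs{q}\le n_{0}/2$.
For large $K_{1}$, then, $\hat g=g+K_{1}Z$ satisfies
\begin{equation}\label{E-ghat}
\widehat L\hat g\le-C^{-1}(g^{2}+Z^{2})\ \text{ a.e.\ on }\Omega\,,\qquad
\hat g\ge C^{-1}\ \text{ on }\Omega^{c}\,.
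\end{equation}
We claim that $\hat g\ge0$.
Otherwise, for some $\eta>0$ and all small $\eta'>0$, the open set
$\{\hat g+\eta'\jb{x}<-\eta\}$ is nonempty, bounded, and contained in $\Omega$.
On it $g<-\eta$, so
$\widehat L(\hat g+\eta'\jb{x})\le-C^{-1}\eta^{2}+C\eta'<0$.
This contradicts the minimum principle.

\emph{Step 2.}
Let $\cA\varphi_{R}=0$ in $B_{R}$ with $\varphi_{R}=f$ on $\partial B_{R}$, and
write $p=\nabla\varphi_{R}$.
From $-\Delta f=\Gamma(q)+\cR(v,q)+(c_{v}-\varrho)/V$ we get
\begin{equation*}
\widehat L(\varphi_{R}-f)=-\cB(p,q)+\nabla_{p}\cR(v,q)\cdot(p-q)+\cR(v,q)
+\frac{c_{v}-\varrho}{V}\,.
\end{equation*}
By \eqref{E-log} and $G-\Gamma\le C\Gamma^{2}$, we have $\cR(v,q)\le C(g^{2}+Z^{2})$.
Using \eqref{E-R}, the right side above is at most
$-\kappa\abs{p-q}^{2}+C(g^{2}+Z^{2})$.
So $y=\E^{\kappa(\varphi_{R}-f)}$ satisfies $\widehat Ly\le Cy\,(g^{2}+Z^{2})$, with
$C$ independent of $R$.

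Consider the open set $\{x\in B_{R}:y+K_{2}\hat g<1\}$.
On it $y<1$ and $\hat g<1/K_{2}$.
For large $K_{2}$, \eqref{E-ghat} shows that it lies in $\Omega$ and that
$\widehat L(y+K_{2}\hat g)\le0$ there.
Since $y+K_{2}\hat g\ge1$ on $\partial B_{R}$, the set is empty.
Thus
\begin{equation}\label{E-key}
1-\E^{\kappa(\varphi_{R}-f)}\le K_{2}(g+K_{1}Z)\qquad\text{in }B_{R}\,.
\end{equation}

On the other hand, $\cA f\le\bar\varrho\,\Ind_{B_{R_{0}}}$ by \eqref{E-log}, and
$f\le C$ on $B_{R_{0}}$.
By \eqref{E-sum} and $\Gamma(0)<0$,
\begin{equation}\label{E-super}
\cA(f\oplus K)\le0
\end{equation}
for a large constant $K$.
So $\varphi_{R}\le f\oplus K$.
By Lemma~\ref{L-convex}, $\varphi_{R}$ converges locally uniformly along a
subsequence to some $\varphi\in\overline\cE$.
This limit satisfies \eqref{E-key} and the first inequality in \eqref{E-trace}.

\emph{Step 3.}
Let $\eta=(1-\E^{-\kappa\varepsilon})/(2K_{2})$, and choose $\delta\in(0,\frac12]$
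with $\{\Gamma\le-\eta\}\subset(1-\delta)F$.
Denote the maximum in \eqref{E-trace} by $\Phi$.
Where $f>\Phi$ we have $Z\le\E^{\gamma-C_{\varepsilon}/2}$, because
$\ell(x)\ge n_{0}\abs{x}$.
If $C_{\varepsilon}$ is large, \eqref{E-key} then gives $g\ge\eta$, and so
$q\in(1-\delta)F$ at these points.

Take also $C_{\varepsilon}>\max\{f(0),\varphi(0)+\varepsilon\}$, and consider a ray
$t\mapsto t\theta$, $t\ge0$.
Along it $\Phi$ is convex with initial slope $(1-\delta)\ell(\theta)$, while $f$ has
slope at most $(1-\delta)\ell(\theta)$ wherever $f>\Phi$.
Since $f(0)<\Phi(0)$, it follows that $f\le\Phi$.
\end{IEEEproof}

\subsection{Comparison and existence}

In this subsection $\Gamma$ is exact.
We begin with a barrier.

\begin{lem}\label{L-barrier}
For each $\delta\in(0,\delta_{0}]$ there is $R_{1}\ge1$ with the following property.
If $\varphi\in\overline\cE$, $A>0$ and $A\ge\E^{\varphi(0)}$, then
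$h=\exp\bigl[\varphi\oplus(\log A+(1-\delta)\ell)\bigr]$ satisfies
\begin{equation*}
\min_{u\in\Act}\;L^{u}h(x)\le-A\jb{x}^{m}\qquad\text{for }\abs{x}\ge R_{1}\,.
\end{equation*}
\end{lem}

\begin{IEEEproof}
The function $f=\log h$ is convex, so for large $\abs{x}$
\begin{equation*}
\nabla f(x)\cdot x\ge f(x)-f(0)\ge(1-\delta)\ell(x)-\kappa^{-1}\log2
>(1-2\delta_{0})\ell(x)\,.
\end{equation*}
There $G(\nabla f)=\Gamma(\nabla f)$, and hence $\min_{u}L^{u}h=h\,\cA f$.
By convexity of $\Gamma$,
$\cA((1-\delta)\ell)\le C/\abs{x}+\delta\,\Gamma(0)$.
In \eqref{E-sum} we have $h\lambda_{2}\ge A\E^{(1-\delta)\ell}$, since $\kappa\le1$.
Thus $h\,\cA f\le\frac12\delta\,\Gamma(0)A\E^{(1-\delta)\ell}\le-A\jb{x}^{m}$ for
large $\abs{x}$.
\end{IEEEproof}

The trace controls the gradient of $V$ everywhere, including the region that is
ignored by $\simeq$.

\begin{lem}\label{L-grad}
If $(V,\varrho)\in\Sol$ has trace $\varphi$, then
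$\abs{\nabla V}\le C\bigl(\E^{\varphi}+\jb{x}^{m}\bigr)$ on $\RR^{d}$.
\end{lem}

\begin{IEEEproof}
We have $V\le2\E^{\varphi}+C\E^{(1-2\delta)\ell}$ for some $\delta\in(0,\delta_{0}]$.
Fix $x_{0}$ and put $A=3\E^{\varphi(x_{0})}+2^{m}C_{0}\jb{x_{0}}^{m}$.
Apply Lemma~\ref{L-barrier} to $\varphi(x_{0}+\cdot)+\log3$, and let $h$ be the
resulting function translated so as to be centered at $x_{0}$.
Then $h>V$ near infinity, and $h\le CA$ on $B_{2R_{1}}(x_{0})$.

Let $v$ be a measurable minimizer of $L^{u}h$.
Outside $B_{R_{1}}(x_{0})$ we have $L^{v}h\le-c_{v}\le L^{v}V$.
By the maximum principle, $V-h\le\max_{\partial B_{R_{1}}(x_{0})}V$ there.
Consequently
\begin{equation*}
S\df\sup_{B_{2R_{1}}(x_{0})}V\le\sup_{B_{R_{1}}(x_{0})}V+CA\,.
\end{equation*}
In $B_{2R_{1}}(x_{0})$ the function $S-V$ is nonnegative, and it solves a linear
equation with bounded drift whose right side is bounded by $CA$.
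Its infimum over $B_{R_{1}}(x_{0})$ is at most $CA$.
By Harnack's inequality $S-V\le CA$ on that ball, and the interior estimate gives
$\abs{\nabla V(x_{0})}\le CA$.
The constants do not depend on $x_{0}$.
\end{IEEEproof}

\begin{lem}\label{L-comp}
Let $(V_{i},\varrho_{i})\in\Sol$, $i=1,2$.
If $V_{1}\preceq V_{2}$ and $\varrho_{1}\ge\varrho_{2}$, then the two pairs are equal.
\end{lem}

\begin{IEEEproof}
Take $\bar\varrho=\varrho_{1}$.
Let $v$ be a selector for $V_{2}$, and let $\varphi$ be the trace of $V_{2}$.
By Lemmas~\ref{L-order} and~\ref{L-grad},
\begin{equation}\label{E-grad1}
\abs{\nabla V_{1}}\le C\bigl(\E^{\varphi}+\jb{x}^{m}\bigr)\,.
\end{equation}
Fix a starting point outside $\overline{B}_{R_{0}}$, write $\Exp$ for the expectation
under $v$, and define
\begin{equation*}
J_{t}(h)\df\Exp\bigl[h(X_{t})\,\Ind\{t<\tc\}\bigr]\,.
\end{equation*}
It suffices to prove that
\begin{equation}\label{E-goal}
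\liminf_{t\to\infty}\;J_{t}\bigl((V_{1}-V_{2})^{+}\bigr)=0\,.
\end{equation}
Indeed $L^{v}(V_{1}-V_{2})\ge\varrho_{1}-\varrho_{2}\ge0$, so Dynkin's formula and
\eqref{E-goal} show that $V_{1}-V_{2}$ attains its supremum in $\overline{B}_{R_{0}}$.
It is then constant by the strong maximum principle, and the constant is $0$ by
our normalization.

We use the following observation.
If $h\ge0$ grows at most exponentially, then
\begin{equation}\label{E-obs}
\int_{0}^{\infty}J_{t}(h)\,\D t<\infty\quad\Longrightarrow\quad
\liminf_{t\to\infty}\;J_{t}\bigl(\jb{x}\,h\bigr)=0\,.
\end{equation}
To see this, note that for large $k$ the contribution of $\{\jb{X_{t}}>kt\}$ tends
to $0$ by the Gaussian tail bound, while the rest is at most $kt\,J_{t}(h)$.
By \eqref{E-Dynkin}, $h=\jb{x}^{m}$ satisfies the hypothesis of \eqref{E-obs}.
If $\varphi=-\infty$, then $V_{1}\le C\jb{x}^{m+1}$ by \eqref{E-grad1}, and
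\eqref{E-goal} follows.
So assume $\varphi\in\cE$, and put $p=\nabla\varphi$ and $r=\cR(v,p)$.
The function $r$ is nonnegative and bounded.

\emph{Step 1.}
Since $\E^{\varphi}\le CV_{2}$ by \eqref{E-trace}, it follows from \eqref{E-Dynkin}
and \eqref{E-sub} that
\begin{equation}\label{E-mass}
\sup_{t}\;\Exp\bigl[\E^{\varphi(X_{t\wedge\tc})}\bigr]<\infty\,,\qquad
\int_{0}^{\infty}J_{t}(r\,\E^{\varphi})\,\D t<\infty\,.
\end{equation}
Let $\QQ$ be the law of the diffusion with drift $v+2p$ and the same starting point.
Its density up to time $t$ with respect to the law under $v$ is
$\exp\bigl(\varphi(X_{t})-\varphi(X_{0})-I_{t}\bigr)$, where
$I_{t}=\int_{0}^{t}r(X_{s})\,\D s$.
By \eqref{E-mass} and monotone convergence, $\E^{I_{\tc}}$ is $\QQ$-integrable.
In particular $I_{\infty}<\infty$ holds $\QQ$-a.s.\ on $\{\tc=\infty\}$.

By \eqref{E-R}, $\abs{v+2p-\nabla\Gamma(p)}^{2}\le Cr$.
Stopping when $I_{t}$ reaches $n$ and applying Girsanov's theorem shows that
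$\QQ\ll\QQ^{\varphi}_{X_{0}}$ on $\{I_{\infty}<n\}$ for each $n$.
So \eqref{E-top} holds $\QQ$-a.s.\ on $\{\tc=\infty\}$.
By dominated convergence, for each $\delta>0$,
\begin{equation}\label{E-nontop}
J_{t}\bigl(\E^{\varphi}\wedge\E^{(1-\delta)\ell}\bigr)
=\E^{\varphi(X_{0})}\Exp^{\QQ}\Bigl[\E^{I_{t}}
\bigl(1\wedge\E^{(1-\delta)\ell-\varphi}\bigr)(X_{t})\,\Ind\{t<\tc\}\Bigr]
\xrightarrow[t\to\infty]{}0\,.
\end{equation}

\emph{Step 2.}
For small $\eta>0$ define
\begin{equation*}
\chi(x)\df\min_{y\in\RR^{d}}\;\bigl[\varphi^{+}(y)+\eta\abs{x-y}\bigr]\,.
\end{equation*}
This function is $\eta$-Lipschitz and $0\le\chi\le\varphi^{+}$.
Its mollification $\tilde\chi$ at unit scale satisfies
$\abs{\tilde\chi-\chi}+\abs{\nabla\tilde\chi}+\abs{\Delta\tilde\chi}\le C\eta$.
Let $\Theta=\E^{(\varphi+\tilde\chi)/2}$.
Since $L^{v}\varphi=r-\abs{p}^{2}$, the second inequality in \eqref{E-R} gives
\begin{equation*}
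L^{v}\Theta\le\Theta\bigl(\tfrac12r-\tfrac14\abs{p}^{2}+C\eta\bigr)
\le\Theta\,(r-C^{-1})
\end{equation*}
once $\eta$ is fixed small enough.
We have $\Theta\le C(\E^{\varphi}+1)$ and $\Exp[\tc]<\infty$, so
$\int_{0}^{\infty}J_{t}(r\Theta)\,\D t<\infty$ by \eqref{E-mass}.
Dynkin's formula now yields $\int_{0}^{\infty}J_{t}(\Theta)\,\D t<\infty$.
Considering separately the cases $\varphi\ge0$ and $\varphi<0$, we see that
$\E^{\chi}\le C(\Theta+1)$.
Hence \eqref{E-obs} applies to $h=\E^{\chi}+\jb{x}^{m}$.

\emph{Step 3.}
Given $x$, let $y$ attain the minimum in $\chi(x)$.
Then $\eta\abs{x-y}\le\varphi^{+}(0)+\eta\abs{x}$, so $\abs{y}\le C\jb{x}$.
By convexity, $\varphi^{+}\le\varphi^{+}(x)-\eta s$ at the point of $[x,y]$ at
distance $s$ from $x$, and $\varphi^{+}\le\varphi^{+}(0)+\chi(x)$ on $[y,0]$.
Integrating \eqref{E-grad1} along these two segments gives
\begin{equation*}
V_{1}\le C\E^{\varphi}+C\jb{x}\bigl(\E^{\chi}+\jb{x}^{m}\bigr)\,.
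\end{equation*}
Since $V_{1}\preceq\E^{\varphi}\preceq V_{2}$, we also have
$V_{1}-V_{2}\le\varepsilon\E^{\varphi}+C_{\varepsilon}\E^{(1-\delta)\ell}$ for each
$\varepsilon>0$ and some $\delta=\delta(\varepsilon)>0$.
Combining the two bounds,
\begin{equation*}
(V_{1}-V_{2})^{+}\le\varepsilon\E^{\varphi}
+C_{\varepsilon}\bigl(\E^{\varphi}\wedge\E^{(1-\delta)\ell}\bigr)
+C\jb{x}\bigl(\E^{\chi}+\jb{x}^{m}\bigr)\,.
\end{equation*}
By \eqref{E-mass}, \eqref{E-nontop} and Step~2, the left side of \eqref{E-goal} is
at most $C\varepsilon$, and $\varepsilon$ is arbitrary.
\end{IEEEproof}

\begin{lem}\label{L-exist}
For each $\varrho\in(\varrho^{*},M^{*})$ and $\varphi\in\cE$ there are $a>0$ and
$(V,\varrho)\in\Sol$ with $V\simeq a\,\E^{\varphi}$.
\end{lem}

\begin{IEEEproof}
Take $\bar\varrho=\varrho$ and assume $\varphi(0)=0$.
For $a\ge0$ let $V_{R,a}$ solve \eqref{E-HJB} in $B_{R}$ with boundary values
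$1+a\E^{\varphi}$.
This Dirichlet problem has a unique classical solution, as the Hamiltonian is
Lipschitz \cite{GT}.
If $v^{*}$ is a selector for $V^{*}$ and $\tau_{R}$ is the exit time from $B_{R}$,
Dynkin's formula gives
\begin{equation*}
V_{R,0}(0)\le V^{*}(0)-(\varrho-\varrho^{*})\Exp_{0}^{v^{*}}[\tau_{R}]
\xrightarrow[R\to\infty]{}-\infty\,.
\end{equation*}
By comparison, $V_{R,a}$ is continuous in $a$ and tends to infinity with $a$.
So for large $R$ there is $a_{R}>0$ such that $V_{R}=V_{R,a_{R}}$ has minimum $1$
over $\overline{B}_{R_{0}}$.
By the minimum principle in $B_{R}\setminus\overline{B}_{R_{0}}$ we have $V_{R}\ge1$.
Harnack's inequality bounds $V_{R}$ locally uniformly, and a subsequence converges
to some $V$ with $(V,\varrho)\in\Sol$.

The derivation of \eqref{E-super} applies to $\log V_{R}$ in $B_{R}$, with $K$
independent of $R$.
Comparison gives $\varphi+\log a_{R}\le(\log V_{R})\oplus K$.
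So $a_{R}$ is bounded, we may assume $a_{R}\to a\ge0$, and $a\E^{\varphi}\preceq V$.
Next apply Lemma~\ref{L-barrier} to $\varphi+\log a_{R}$, with $\delta=\delta_{0}$ and
$A=C_{0}+\sup_{R}a_{R}$, and call the barrier $h_{R}$.
As in the proof of Lemma~\ref{L-grad}, the maximum principle in
$B_{R}\setminus\overline{B}_{R_{1}}$ gives $V_{R}\le h_{R}+C$.
In the limit, $V\preceq a\E^{\varphi}$.
If $a=0$, then $V\preceq V^{*}$, which contradicts Lemma~\ref{L-comp} because
$\varrho>\varrho^{*}$.
\end{IEEEproof}

\subsection{Completion of the proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{T-main}]
We prove the theorem for the functions $\varphi_{\mu}$ of Lemma~\ref{L-Herglotz},
built from any minorant $\Gamma$.
They have the stated properties by Lemma~\ref{L-convex} and \eqref{E-sub}, and
because $q\cdot x$ belongs to $\cE$ for $q\in\Sigma$.
Note that the statement of Lemma~\ref{L-comp} does not involve $\Gamma$.

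(a) By \eqref{E-poly}, $V^{*}\simeq0$.
So $V^{*}\preceq V$, and Lemma~\ref{L-comp} gives $\varrho>\varrho^{*}$.
If the trace of $V$ were $-\infty$, then $V\preceq V^{*}$, which that lemma also
excludes.
Hence the trace lies in $\cE$, and it can be written as $\varphi_{\mu}+\log a$ in
exactly one way.

(b) If two pairs have the same $\varrho$ and $\mu$, they are ordered by $\preceq$,
and so they coincide by Lemma~\ref{L-comp}.
Suppose $(V_{n},\varrho_{n})\to(V,\varrho)$ in $\Sol$.
By \eqref{E-trace} and Lemma~\ref{L-convex} the traces of the $V_{n}$ are relatively
compact in $\overline\cE$.
Since the constants in \eqref{E-trace} are uniform, each limit point is the trace
of $V$.
Thus the map is injective and continuous.

Let $\varrho\in(\varrho^{*},M^{*})$ and let $\mu$ have finite support.
Then $\E^{\varphi_{\mu}}\simeq\E^{\omega}$ for a polyhedral $\omega$.
Lemmas~\ref{L-Herglotz} and~\ref{L-exist}, applied with an exact minorant, give
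$(V,\varrho)\in\Sol$ and $a>0$ with $V\simeq a\E^{\omega}$.
So $(\varrho,\mu)$ is in the image.
By continuity and the compactness in Lemma~\ref{L-basic}, the map is onto and
proper.
It is therefore a homeomorphism.

(c) Let $\varphi=\varphi_{\mu}+\log a$, and let $v$ be a selector for $V$.
For $\varepsilon>0$ the function $\E^{\varphi}-(1+\varepsilon)V$ is bounded above by
\eqref{E-trace}, and it is $L^{v}$-subharmonic outside $B_{R_{0}}$.
As $\tc<\infty$ a.s., it is at most $\max_{\overline{B}_{R_{0}}}\E^{\varphi}$.
Letting $\varepsilon\downarrow0$ shows that $V-\E^{\varphi}$ is bounded below.
This function solves the HJB with the constant $\varrho$ and the running cost
$\tilde c=c+L^{u}\E^{\varphi}\ge c$.
By Dynkin's formula the average of $\tilde c$ under $v$ is at most $\varrho$.
So the optimal value $\tilde\varrho$ for $\tilde c$ satisfies
$\tilde\varrho\le\varrho<M^{*}$, and $\tilde c$ is near-monotone.

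Let $\widetilde V$ be the function that Theorem~\ref{T-known} provides for $\tilde c$.
After adding a constant, $(\widetilde V+\E^{\varphi},\tilde\varrho)\in\Sol$.
Since $V\simeq\E^{\varphi}\preceq\widetilde V+\E^{\varphi}$, Lemma~\ref{L-comp} shows
that this pair is $(V,\varrho)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T-ball}]
Take $\Gamma(p)=\frac12(\abs{p}^{2}-1)$.
For $\mu\in\cP(S^{d-1})$ the function $\varphi=2\log w_{\mu}$ belongs to $\cE$.
Up to time $t$, the law $\QQ_{0}^{\varphi}$ has density
$\int\E^{\theta\cdot Y_{t}/2-t/4}\mu(\D\theta)$ with respect to the law of $\sqrt2\,W$.
So it is the law of $\theta t+\sqrt2\,W_{t}$ with an independent $\theta\sim\mu$, and
$\varphi=\varphi_{\mu}$ by \eqref{E-top}.
Thus $V\simeq w_{\nu}^{2}$, where $\nu=\sqrt a\,\mu$, and $\nu=0$ for the optimal pair.
This implies that, for each $\varepsilon>0$ and some $\delta>0$,
\begin{equation*}
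\abs{\sqrt{V(x)}-w_{\nu}(x)}\le\varepsilon w_{\nu}(x)
+C_{\varepsilon}\E^{(1-\delta)\abs{x}/2}\,.
\end{equation*}
By Laplace's method the kernels
$(R/4\pi)^{(d-1)/2}\E^{R(\theta\cdot\theta'-1)/2}$ form an approximate identity on
$S^{d-1}$.
Hence the measures \eqref{E-nu} converge to $\nu$, and the remaining assertions
follow from Theorem~\ref{T-main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{C-ver}]
By Theorem~\ref{T-known} and \eqref{E-poly}, (i) implies the other statements.
Conversely, it suffices to show that the trace $\varphi$ is $-\infty$.
Under (ii) we have $V\simeq0$, so this holds.

Assume (iii) with the selector $v$, and suppose $\varphi\in\cE$.
By \eqref{E-Dynkin}, $X$ is positive recurrent under $v$.
Dynkin's formula, the ergodic theorem and Fatou's lemma give
$\Exp_{x}^{v}[V(X_{t})]=o(t)$, and hence $\Exp_{x}^{v}[\E^{\varphi(X_{t})}]=o(t)$.
So the nonnegative function $L^{v}\E^{\varphi}$ has zero mean under the invariant
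measure, and it vanishes a.e.
By recurrence the positive harmonic function $\E^{\varphi}$ is constant.
This is impossible, since $\Gamma(0)\ne0$.

For the ball, \eqref{E-threshold} forces $\nu=0$ by \eqref{E-nu}.
If $\mu$ is uniform, then $\abs{x}^{d-1}\E^{-\abs{x}}w_{\mu}^{2}(x)$ has a finite
positive limit, and the same is true for any $V\simeq a\,w_{\mu}^{2}$.
\end{IEEEproof}

\section{A Remark on the Shape of the Control Set}\label{S-shape}

Under (A1) and (A2) any two exponential modes can be superposed.
Indeed, let $\mu$ have support $\{q_{1},q_{2}\}\subset\Sigma$.
By Step~3 in the proof of Lemma~\ref{L-Herglotz}, $\varphi_{\mu}$ differs from
$\max\{q_{1}\cdot x,q_{2}\cdot x\}$ by a bounded function.
By \eqref{E-trace} and Lemma~\ref{L-grad}, for an exact minorant, the corresponding
solutions satisfy
\begin{equation}\label{E-two}
\log V(x)=\max\{q_{1}\cdot x,\;q_{2}\cdot x,\;0\}+o(\abs{x})\,.
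\end{equation}
This requires some hypothesis on $\Act$.

\begin{thm}\label{T-shape}
Assume (A2), and suppose that $F$ is not convex.
Then there are $q_{1},q_{2}\in\Sigma$ for which no pair in $\Sol$ satisfies
\eqref{E-two}.
\end{thm}

\begin{IEEEproof}
Choose $q_{1},q_{2}\in\Sigma$ and $q\in[q_{1},q_{2}]$ with $G(q)>0$.
As $F$ is star-shaped about $0$, the vectors $q_{1},q_{2}$ are linearly independent,
and there is $x_{0}$ with $q_{1}\cdot x_{0}=q_{2}\cdot x_{0}=1$.
Suppose $f=\log V$ satisfies \eqref{E-two}.
Then the functions $R^{-1}f(Rx)-q\cdot x+\abs{x-x_{0}}^{2}$ converge locally uniformly
to a function with a strict minimum at $x_{0}$.
So they have local minima $x_{R}\to x_{0}$, where $\nabla f(Rx_{R})\to q$ and
$\Delta f(Rx_{R})\ge-2d/R$.
Thus $\Delta f+G(\nabla f)>0$ at $Rx_{R}$ for large $R$.
This contradicts \eqref{E-log}, which does not depend on (A1).
\end{IEEEproof}

For a centered ellipsoid with extreme semi-axes $s_{1}>s_{2}$, the second derivative
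of $G$ along the long axis, at a point of $\Sigma$ on the short axis, equals
$2-s_{1}^{2}/s_{2}^{2}$.
This direction is tangent to $\Sigma$, so $F$ is not convex when
$s_{1}>\sqrt2\,s_{2}$.
For the unit ball centered at $k$, with $d\ge2$, the tangential second derivative at
$(1-\abs{k})k/\abs{k}$ equals $2-(1-\abs{k})^{-1}$, which is negative when
$\frac12<\abs{k}<1$.
In both families, therefore, superposition holds under (A1) and fails
beyond the threshold that (A1) prescribes.

\section{Concluding Remarks}\label{S-concl}

Under (A1) and (A2), a non-optimal pair in $\Sol$ is determined by its constant and
by a probability measure at infinity, and the two can be prescribed independently.
The control that it produces is optimal for a larger running cost.
In particular, at each level $\varrho\in(\varrho^{*},M^{*})$ the solution set has
the same topological type, whatever the cost.

A constant nonsingular diffusion matrix is reduced to \eqref{E-sde} by a linear
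change of variables, with (A1) imposed on the transformed control set.
We have not treated coefficients that depend on the state, solutions with
$\varrho\ge M^{*}$ for bounded costs, or control sets that violate (A1).
The cube in dimension $d\ge2$ is a natural next case.
There $F$ is not convex, so by Theorem~\ref{T-shape} a classification would have to
specify which modes can coexist.

\end{document}
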